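# The Error of the Bayesian Bootstrap over All Trimmed Monotone Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet process prior of strength $a$, the posterior after $n$ observations can be imitated by drawing $m=n+a$ points from the posterior mean. This is Hjort's Bayesian bootstrap, and for $a=0$ it is Efron's bootstrap. We ask how large an error it can make in the posterior distribution function of a parameter which is nondecreasing in the quantiles between fixed levels $\varepsilon$ and $1-\varepsilon$, and depends on no others. No smoothness is assumed, and the parameter may depend on the data. If the atoms of the posterior mean are $O(1/m)$, the worst error has exact order $\log m/\sqrt m$.

The same order holds for the variance-matched bootstrap with any fixed resampling fraction in $(0,1]$ other than $1/4$. At $1/4$ the error is $O(\log\log m/\sqrt m)$, for all data sets. This comes from a one-sided strong approximation with error $O(\log\log m)$ away from the endpoints, in a case where two-sided approximations cannot beat $\log m$. We also find that the uniform empirical process approaches the Brownian bridge at the exact rate $\log m/\sqrt m$ over increasing events determined by a fixed central interval.

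## 1. Introduction and summary.

Give the distribution function $F$ of real observations a ${\rm Dir}(aF_0)$ prior (Ferguson, 1973). Let $F_n$ be the empirical distribution function of the data, and write
$$m=n+a,\qquad H=(aF_0+nF_n)/m .$$
The posterior is ${\rm Dir}(mH)$. We allow $a=0$, which gives the bootstrap of Rubin (1981). All probabilities below are conditional on the data.

Hjort (1991) replaces a posterior draw of $F$ by the empirical distribution of $m$ independent draws from $H$, and calls this the Bayesian bootstrap (BB). He justifies it to first order for smooth parameters $\theta(F)$. He also observes that the posterior skewness of $F(t)$ is about twice that of its imitation.

For a percentile limit, order is as natural an assumption as smoothness. Fix $0<\varepsilon<\frac12$, and let $\Theta_\varepsilon$ be the class of measurable real functionals satisfying
$$F^{-1}(p)\le G^{-1}(p)\ \text{ for all }p\in[\varepsilon,1-\varepsilon]\quad\Longrightarrow\quad\theta(F)\le\theta(G).\tag{1.1}$$
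We call these *trimmed monotone parameters*. They include central quantiles, trimmed and winsorised means, maxima and minima of these, and the indicator that the central quantile curve lies above a given curve. How well does the BB work over this whole class, and does the factor two in skewness affect the rate?

To answer the second question we vary the skewness while keeping the mean and covariance fixed. Let $F_r^*$ be the empirical distribution of $r\le m$ draws from $H$, and put
$$F^{(r)}=H+(F_r^*-H)/h,\qquad h=(m/r)^{1/2}.\tag{1.2}$$
The BB is the case $r=m$. For $r=m/4$ we get $\frac12(H+F_r^*)$, which we call the *quarter bootstrap*. The worst error is
$$\Delta_m(r)=\sup_{\theta\in\Theta_\varepsilon}\ \sup_t\ \bigl|\Pr\{\theta(F)\le t\}-\Pr\{\theta(F^{(r)})\le t\}\bigr|,\qquad F\sim{\rm Dir}(mH).\tag{1.3}$$
The supremum is taken for given $m$ and $H$, so the worst parameter may depend on both.

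**Theorem 1.** *Fix $\varepsilon$, $h_0\ge3$, $\gamma>0$ and $b\ge1$. There are positive constants $c,C$, depending only on these, such that the following hold for all large $m$ and all integers $r$ with $1\le h\le h_0$.*

*(i) For every $H$, $\ \Delta_m(r)\le C\log m/\sqrt m$.*

*(ii) If $|h-2|\ge\gamma$ and no atom of $H$ exceeds $b/m$, then $\Delta_m(r)\ge c\log m/\sqrt m$.*

*(iii) If $|h-2|\le m^{-1/2}$, as for $r=\lfloor m/4\rfloor$, then $\Delta_m(r)\le C\log\log m/\sqrt m$ for every $H$. If also no atom exceeds $b/m$, then $\Delta_m(r)\ge c/\sqrt m$.*

The condition on atoms holds with $b=1$ when $F_0$ is continuous and the data are distinct. Thus the skewness mismatch costs the BB a factor $\log m$, and exactly one resampling fraction avoids it. Whether the remaining factor $\log\log m$ can be removed is left open.

Section 2 restates the problem in terms of bridges and discusses earlier work. Section 3 gives the general upper bound. Section 4 builds a monotone functional which collects a skewness error from each of order $\log m$ scales. Section 5 constructs the one-sided coupling for the quarter bootstrap. Theorem 1 is deduced in Section 6, and Section 7 contains some remarks.

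## 2. Ordering two random distribution functions.

*2A. Three kinds of bridges.* Let $D$ be the distribution function of a Dirichlet process on $[0,1]$ with parameter $m$ times the uniform law. Let $N(t)$ count the points in $[0,t]$ among $r=m/h^2$ independent uniform points of $[0,m]$. With $W_0$ a Brownian bridge, define on $[0,m]$
$$X(t)=mD(t/m)-t,\qquad Y_h(t)=hN(t)-t/h,\qquad Y_0(t)=\sqrt m\,W_0(t/m).\tag{2.1}$$
In distribution,
$$F=H+X(mH)/m,\qquad F^{(r)}=H+Y_h(mH)/m.\tag{2.2}$$
A *bridge* will mean $X$, $Y_0$, or $Y_h$ with $1\le h\le h_0$. Its *index* $\kappa$ is $2$, $0$ or $h$, respectively.

Let $I_\varepsilon=[\varepsilon m,(1-\varepsilon)m]$. For two processes put
$$\pi(U,V)=\inf\Pr\{U(t)>V(t)\text{ for some }t\in I_\varepsilon\},$$
where the infimum is over couplings. Gluing couplings shows that $\pi$ obeys the triangle inequality. Call a measurable set $\mathcal E$ of paths *increasing on $I_\varepsilon$* if $x\in\mathcal E$ and $y\ge x$ on $I_\varepsilon$ imply $y\in\mathcal E$. For such a set, $\Pr\{U\in\mathcal E\}-\Pr\{V\in\mathcal E\}\le\pi(U,V)$.

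**Theorem 2.** *Let $U,V$ be bridges. For large $m$, with constants depending only on $\varepsilon,h_0,\gamma$:*

*(i) $\pi(U,V)\le C\log m/\sqrt m$.*

*(ii) If $|\kappa_U-\kappa_V|\ge\gamma$, some set $\mathcal E$ increasing on $I_\varepsilon$ has $\Pr\{U\in\mathcal E\}-\Pr\{V\in\mathcal E\}\ge c\log m/\sqrt m$.*

*(iii) If $|h-2|\le m^{-1/2}$, both $\pi(X,Y_h)$ and $\pi(Y_h,X)$ are at most $C\log\log m/\sqrt m$.*

The pair $Y_1,Y_0$ gives the statement about the empirical process in the abstract.

Write $\Lambda=\log m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-k})$ for every $k$. Such bounds will be uniform, so that polynomially many of them may be used together. Part (iii) rests on the next result.

**Theorem 3.** *If $|h-2|\le m^{-1/2}$, there is a coupling under which, w.o.p.,*
$$X(t)\le Y_h(t)+C\log\log m\qquad\text{for all }t\in[\Lambda^{121},\,m-\Lambda^{121}].\tag{2.3}$$
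*Here $C$ is an absolute constant. Another coupling gives (2.3) with $X$ and $Y_h$ interchanged.*

No single coupling can give both inequalities. With probability tending to one, $X$ has a jump larger than $\frac13\log m$ inside $I_\varepsilon$, while the jumps of $Y_h$ equal $h$.

*2B. Connections to earlier work.* Komlós, Major and Tusnády (1975, 1976) obtained two-sided couplings with logarithmic error. Lo (1987) and Ray and van der Vaart (2021) give strong approximations for Rubin's bootstrap and the Dirichlet posterior. Parts (i) of Theorems 1 and 2 follow easily from this theory. To our knowledge, parts (ii), the upper bounds in parts (iii), and Theorem 3 are new.

The classical obstruction to a better two-sided coupling comes from rare large increments (Erdős and Rényi, 1970). Theorem 3 shows that this obstruction can disappear in the one-sided problem, so our lower bound needs another mechanism. Particular monotone events can have better rates: Nagaev (1970) obtained $n^{-1/2}$ for random walks crossing Lipschitz boundaries. For functional limit theorems in transport metrics see Coutin and Decreusefond (2019) and Decreusefond and Jacquet (2026). Catalano and Lavenant (2024) compare approximations of the Dirichlet process in such metrics. These metrics control expectations of Lipschitz functionals.

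For the mean, Weng (1989) showed that Rubin's bootstrap approximates the Dirichlet posterior more accurately than Efron's. Rescaling a resample and choosing its size to match a third moment is an idea of Rao and Wu (1988). The multiscale test function of Section 4 is in the spirit of lower bounds for random matching (Ajtai, Komlós and Tusnády, 1984; Shor, 1986). Section 5A uses the successive conditioning of Komlós, Major and Tusnády, with a smoothing of multinomial laws like that of Carter (2002).

## 3. A bound for every resample size.

We write $\|\cdot\|$ for the supremum norm. Constants may change from line to line, and $m$ is always large. Recall that $X(t)+t=m\Gamma(t)/\Gamma(m)$ for a standard gamma process $\Gamma$, and that $X$ is independent of $\Gamma(m)$. We use two standard facts.

*Tails.* Suppose $\Lambda^3\le\ell\le m'\le m$, and construct $X$ or $Y_h$ with $m'$ in place of $m$. Its oscillation over a given interval of length $\ell$ is at most $\frac14\Lambda\sqrt\ell$, except with probability $Ce^{-c\Lambda^2}$. This follows from the exponential maximal inequalities for gamma and binomial processes.

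*Strong approximation.* For each $k$, any bridge $U$ can be coupled with $Y_0$ so that
$$\Pr\{\|U-Y_0\|>C_k\log m\}\le m^{-k}.\tag{3.1}$$
For $Y_h$ this is Theorem 3 of Komlós, Major and Tusnády (1975). For $X$, apply their partial sum theorem (1976, Theorem 1) to $\Gamma$ at the integers and use
$$X(t)=\{m/\Gamma(m)\}\{\Gamma(t)-t\Gamma(m)/m\}.$$
Outside an event of the required probability, unit increments are $O(\Lambda)$, $m/\Gamma(m)=1+O(\sqrt{\Lambda/m})$, and $\|Y_0\|=O(\sqrt{m\Lambda})$. This gives (3.1).

Since $\|X\|,\|Y_h\|\le m$, it follows that any two bridges have a coupling with
$${\rm E}\|U-V\|^2\le C\Lambda^2,\qquad {\rm E}\|U\|^2+{\rm E}\|V\|^2\le Cm.\tag{3.2}$$

**Lemma 1.** *For a constant $\delta$, the restrictions of $X$ and $X+\delta$ to $I_\varepsilon$ are within $C|\delta|/\sqrt m$ in total variation.*

**Proof:** Let $A_1,A_2$ be the increments of $X(t)+t$ over $[0,\varepsilon m]$ and $I_\varepsilon$. Given all increments inside $I_\varepsilon$, the variable $A_1$ is $m-A_2$ times a ${\rm Beta}(\varepsilon m,\varepsilon m)$ variable. Its density is unimodal and bounded by $C\sqrt m/(m-A_2)$. Shifting a unimodal density by $\delta$ changes it in total variation by at most $|\delta|$ times its maximum. Finally, ${\rm E}\{m/(m-A_2)\}=(m-1)/(2\varepsilon m-1)\le C$. ∎

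By (3.1) and Lemma 1,
$$\pi(X,U)\le\pi(X,X-C\Lambda)+\pi(X-C\Lambda,U)\le C'\Lambda/\sqrt m$$
for any bridge $U$, and likewise for $\pi(U,X)$. The triangle inequality proves Theorem 2(i). With Theorem 3 in place of (3.1), the same argument proves Theorem 2(iii).

## 4. Where the logarithm comes from.

This section proves Theorem 2(ii).

*4A. A monotone functional.* Bisect $B_0=[m/2,m/2+\sqrt m]$ repeatedly, for $j_0=\lfloor\frac14\log_2m\rfloor$ generations. The final intervals, called leaves, have length at least $m^{1/4}$. For a leaf $B$, let $f_B(x)$ be the average of the path $x$ over $B$. For any other interval $B$ of the tree, with left and right halves $B^-,B^+$, put
$$f_B=\tfrac12(f_{B^-}+f_{B^+})-\beta\sigma_B\sin\varphi_B,\qquad
\varphi_B=\frac{f_{B^+}-f_{B^-}}{\sigma_B},\qquad \sigma_B=\frac{|B|^{1/2}}{\lambda}.\tag{4.1}$$
Here $\beta=\pm1/4000$ has the sign of $\kappa_U-\kappa_V$, and the constant $\lambda\in(0,\frac12]$ is chosen below. Let $f=f_{B_0}$.

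The derivatives
$$p_{B^\pm}=\partial f_B/\partial f_{B^\pm}=\tfrac12\mp\beta\cos\varphi_B$$
lie in $[0.4,0.6]$. So each $f_B$ is nondecreasing in the leaf averages. Also $f_B(0)=0$ and $f_B(x+u)=f_B(x)+u$ for constants $u$. Consequently $f_B$ is 1-Lipschitz in the supremum norm, and lies between the infimum and supremum of $x$ on $B$.

Let $Z_B$ be the product of the factors $p$ along the branch from $B_0$ to $B$, with $Z_{B_0}=1$. In each generation the $Z_B$ sum to one.

*4B. The response to a jump.* Fix $s\in B_0$, let $e_s$ be the indicator of $[s,\infty)$, and put $g_B(u)=f_B(x+ue_s)$. Then $0\le g_B'\le1$. If $s\notin B$, the function $g_B$ is affine with slope 0 or 1.

Suppose $B$ is not a leaf and $s$ lies in its half $B'$. Put $d=g_{B^+}-g_{B^-}$. Then $0\le d'\le1$, and $d^{(k)}=\pm g_{B'}^{(k)}$ for $k\ge2$. With $\sigma=\sigma_B$ and $\varphi=\varphi_B$, differentiation gives
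$$\begin{aligned}
g_B''&=p_{B'}g_{B'}''+\beta\sigma^{-1}(d')^2\sin\varphi,\\
g_B'''&=p_{B'}g_{B'}'''+\beta\sigma^{-2}(d')^3\cos\varphi+3\beta\sigma^{-1}d'd''\sin\varphi,\\
|g_B''''|&\le p_{B'}|g_{B'}''''|+C\{\sigma^{-3}+\sigma^{-2}|d''|+\sigma^{-1}(|d''|^2+|d'''|)\}.
\end{aligned}\tag{4.2}$$

Put $q_k(B)=\sigma_B^{k-1}\|g_B^{(k)}\|$ for $k\ge2$. These vanish at the leaves. Since $\sigma_B=\sqrt2\,\sigma_{B'}$, the first line gives $q_2(B)\le0.85\,q_2(B')+|\beta|$. Hence $q_2\le7|\beta|$ and $|d''|\le10|\beta|/\sigma_B$. The other two lines give
$$q_3(B)\le1.2\,q_3(B')+1,\qquad q_4(B)\le1.7\,q_4(B')+C\{1+q_3(B')\}.$$
So $q_4(B_0)\le C2^{j_0}\le Cm^{1/4}$. Writing $g_s(u)=f(x+ue_s)$, we have for every path
$$\int_{B_0}\|g_s''''\|\,{\rm d}s\le C.\tag{4.3}$$

If $s$ is in the left half of $B^+$, then $d'=g_{B^+}'\ge0.4$. If $s$ is in the right half of $B^-$, then $d'=1-g'_{B^-}\ge0.4$. Therefore
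$$|B|/32\le\int_B(d')^3\,{\rm d}s\le|B|.$$
Iterate the second line of (4.2), integrate over $s$, and use $\cos\varphi\ge1-\varphi^2/2$. This yields
$$\beta^{-1}\int_{B_0}g_s'''(0)\,{\rm d}s\ \ge\ \lambda^2\sum_{B\text{ not a leaf}}Z_B\bigl(\tfrac1{32}-\tfrac12\varphi_B^2-30|\beta|\bigr).\tag{4.4}$$

*4C. Expectations.* Associate with $X$, $Y_h$ and $Y_0$ three centred Lévy processes: the gamma process, the Poisson process with jumps $h$ and rate $h^{-2}$, and Brownian motion. Write $U^\circ$ for the one associated with $U$, started at zero at time $m/2$. Its variance per unit time is 1 and its third cumulant is $\kappa_U$. By Taylor's formula its generator satisfies
$$\mathcal A_Ug(0)=\tfrac12g''(0)+\tfrac16\kappa_Ug'''(0)+O(\|g''''\|).$$

For $0\le\tau\le1$, let $x_\tau$ be the Lévy process whose exponent is $\tau$ times that of $U^\circ$ plus $1-\tau$ times that of $V^\circ$. Its vector of leaf averages is distributed as the sum of two independent vector Lévy processes, at times $\tau$ and $1-\tau$. As a function of this vector, $f$ is smooth with bounded derivatives. Differentiating and using (4.3),
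$$\frac{{\rm d}}{{\rm d}\tau}{\rm E}f(x_\tau)
={\rm E}\int_{B_0}(\mathcal A_U-\mathcal A_V)g_s(0)\,{\rm d}s
=\frac{\kappa_U-\kappa_V}6\,{\rm E}\int_{B_0}g_s'''(0)\,{\rm d}s+O(1),\tag{4.5}$$
where $g_s$ is formed at $x=x_\tau$.

We must check that the weights $Z_B$ do not favour large angles. For $B=[t_0,t_1]$ put
$$\xi=\sigma_B^{-1}\sup_{t\in B}|x_\tau(t)-x_\tau(t_0)|.$$
Then $|\varphi_B|\le2\xi$. Doob's inequality gives ${\rm E}\,e^{\xi/\lambda}\le C$, uniformly in $B$, $\tau$ and $\lambda$.

Let $Z_B^0$ be the weight computed after the increments inside $B$ have been set to zero. It is independent of $\xi$. This change moves the path by at most $\sigma_B\xi$, so it moves the angle of the $k$th ancestor of $B$ by at most $2\xi\,2^{-k/2}$. Summing over ancestors,
$$|\log(Z_B/Z_B^0)|\le5|\beta|\,\xi\sum_{k\ge1}2^{-k/2}\le\xi.$$
Hence
$${\rm E}\,Z_B\varphi_B^2\le\frac{4\,{\rm E}\,\xi^2e^{\xi}}{{\rm E}\,e^{-\xi}}\ {\rm E}Z_B\le C\lambda^2\,{\rm E}Z_B .$$

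Fix $\lambda$ so that $C\lambda^2\le1/64$ here. Since $30|\beta|<1/128$, the right side of (4.4) has expectation at least $\lambda^2j_0/64$. Integrating (4.5) gives ${\rm E}f(U^\circ)-{\rm E}f(V^\circ)\ge c\Lambda$.

To return to bridges, we couple $U-U(m/2)$ with $U^\circ$ so that their expected uniform distance on $B_0$ is at most 1. For $X$ use the gamma representation and ${\rm E}|\Gamma(m)/m-1|\le m^{-1/2}$. For $Y_h$ replace the $r$ points by a Poisson$(r)$ number from the same sequence; on average at most $\sqrt{r/m}=1/h$ points of $B_0$ are affected. For $Y_0$ use $Y_0(t)=W(t)-tW(m)/m$ with $W$ a Brownian motion. Since ${\rm E}\,U(m/2)=0$, and likewise for $V$, we conclude that
$${\rm E}f(U)-{\rm E}f(V)\ge c_1\Lambda.\tag{4.6}$$

*4D. From expectations to probabilities.* Use the coupling (3.2), and truncate $f$ at $\pm k\sqrt m$. This changes $f(U)-f(V)$ by at most $\|U-V\|$, and only on an event of probability at most $C/k^2$. By the Cauchy–Schwarz inequality, the left side of (4.6) changes by at most $C\Lambda/k$. So for a large constant $k$,
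$$\int_{-k\sqrt m}^{k\sqrt m}\bigl[\Pr\{f(U)>y\}-\Pr\{f(V)>y\}\bigr]\,{\rm d}y\ge\tfrac12c_1\Lambda .$$
Some $y$ therefore satisfies
$$\Pr\{f(U)>y\}-\Pr\{f(V)>y\}\ge c\Lambda/\sqrt m.\tag{4.7}$$
The set $\{f>y\}$ is increasing on $I_\varepsilon$. This proves Theorem 2(ii). ∎

## 5. A one-sided coupling for the quarter bootstrap.

Throughout this section $|h-2|\le m^{-1/2}$ and $Y=Y_h$. We first couple $X$ and $Y$ closely on a grid of polylogarithmic mesh. In most cells the paths can then be kept close as well. Around the remaining cells we move one path far past the other, in the permitted direction. These moves are so rare that a displacement of one unit in the other direction restores the correct distribution.

*5A. Coupling on a grid.*

**Lemma 2.** *Let $\nu$ be a probability measure with log-concave density on a convex body $\mathcal K$ of Euclidean diameter $R$. Let $\mu$ be a probability measure with $|{\rm d}\mu/{\rm d}\nu-1|\le\eta\le\frac12$. Then $\mu$ and $\nu$ have a coupling at distance at most $\eta R$ almost surely.*

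**Proof:** We use the following isoperimetric inequality (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). If $\mathcal K$ is partitioned into measurable sets $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $\delta$, then
$$\nu(S_3)\ge(2\delta/R)\min\{\nu(S_1),\nu(S_2)\}.$$
Take $\delta=\eta R$ and a closed set $S_1$. Let $S_1\cup S_3$ be its closed $\delta$-neighbourhood in $\mathcal K$. Then
$$\mu(S_1)-\nu(S_1)\le\eta\min\{\nu(S_1),1-\nu(S_1)\}
\le\eta\min\{\nu(S_1),\nu(S_2)\}+\eta\nu(S_3)\le\nu(S_3).$$
So the $\mu$-measure of each closed set is at most the $\nu$-measure of its closed $\delta$-neighbourhood. By Strassen (1965, Theorem 11), this gives the coupling. ∎

Define nested grids with meshes $\ell_0=m$ and $\ell_{j+1}=\ell_j/L_j$, where $L_j=\lfloor\ell_j^{1/11}\rfloor$. Stop at the first index $j_1$ with $\ell_{j_1}\le\Lambda^{110}$. Since $\ell_j^{10/11}\le\ell_{j+1}\le2\ell_j^{10/11}$, we have $j_1=O(\log\log m)$ and
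$$\ell_{j+1}\ge\Lambda^{100},\qquad L_j\le\ell_{j+1}^{1/10}\qquad(j<j_1).\tag{5.1}$$

**Lemma 3.** *The values of $X$ and $Y$ on the last grid can be coupled so that, w.o.p., they differ by at most $3j_1$ at every grid point.*

**Proof:** We refine one grid at a time, and show that w.o.p. each refinement increases the error by at most 3. For either process, given its values on grid $j$, different cells are split independently.

Consider one cell. In this proof write $L=L_j$ and $\ell=\ell_{j+1}$. Let the increments of $X$ and $Y$ over the cell be $L\ell z$ and $L\ell z'$. By the tail bound and induction, w.o.p.
$$|z|\le\Lambda/\sqrt\ell,\qquad|z-z'|\le\Lambda/\ell.\tag{5.2}$$
If (5.2) fails we use the independent coupling. Assume now that it holds.

Let $v=(v_1,\ldots,v_L)$ be the increments over the subcells, minus their average, so that $\sum v_i=0$. For $X$ its density is
$$p(v)\propto\prod_i\Bigl(1+\frac{v_i}{\ell(1+z)}\Bigr)^{\ell-1}.$$
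For $Y$ its mass function is
$$q(v)\propto\prod_i\frac1{(\bar N+v_i/h)!},\qquad h^2\bar N=\ell(1+hz').$$
For $\max|v_i|\le2\Lambda\sqrt\ell$, Taylor's and Stirling's formulae give
$$\begin{aligned}
\log p(v)&={\rm const}-\frac{1-2z}{2\ell}\sum v_i^2+\frac{2}{6\ell^2}\sum v_i^3+O(L\Lambda^4/\ell),\\
\log q(v)&={\rm const}-\frac{1-hz'}{2\ell}\sum v_i^2+\frac{h}{6\ell^2}\sum v_i^3+O(L\Lambda^4/\ell).
\end{aligned}\tag{5.3}$$
By (5.2) and $|h-2|\le\ell^{-1/2}$, their difference is constant up to $O(L\Lambda^4/\ell)$. This is where the fraction $1/4$ enters.

Use the first $L-1$ partial sums of $v$ as coordinates. Then $q$ lives on a translate of $h\mathbb Z^{L-1}$. Surround each lattice point by the centred cube of side $h$. The convex body $\mathcal K=\{\max|v_i|\le\Lambda\sqrt\ell\}$ has diameter at most $2L^{3/2}\Lambda\sqrt\ell$.

On a cube meeting $\mathcal K$, the change in $\log p$ from the centre is a linear term of size $O(L\Lambda/\sqrt\ell)$ plus $O(L/\ell)$. The linear term averages to zero. So the average of $p$ over the cube is its central value times $1+O(L^2\Lambda^2/\ell)$.

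Form a law $\mu$ by spreading the $q$-mass of each such cube over that cube, proportionally to $p$. Leave the other masses in place. This moves each coordinate by at most $h/2$. By the tail bound, both $\mu$ and $p$ give $\mathcal K$ overwhelming probability. Their normalised restrictions to $\mathcal K$ have density ratio $1+O(L^2\Lambda^4/\ell)$.

Since $p$ is log-concave, Lemma 2 couples these restrictions within
$$CL^{7/2}\Lambda^5\ell^{-1/2}=o(1),$$
by (5.1). Thus w.o.p. the partial sums for $X$ and $Y$ differ by at most $h/2+o(1)<2$. With 3 in place of 2 the coupling can be chosen measurably in $(z,z')$: take an optimal plan for a continuous cost which rises from 0 to 1 between these distances (Villani, 2009, Corollary 5.22).

At a new grid point, $X-Y$ is the linear interpolant of its old values plus the difference of partial sums. This completes the induction. ∎

From now on, $\ell=\ell_{j_1}$ is the *fine* mesh and $w=\ell_{j_1-1}$ is the *coarse* mesh. We have
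$$\Lambda^{100}\le\ell\le\Lambda^{110},\qquad\Lambda^9\le w/\ell\le\ell^{1/10},\qquad w\le\Lambda^{121}.\tag{5.4}$$

*5B. A common part inside the cells.* Rescale a fine cell to $[0,1]$. There the two processes deviate from their linear interpolants by
$$A\ell^{-1/2}\zeta\qquad\text{and}\qquad h\sqrt N\,\alpha_N.\tag{5.5}$$
Here $A$ is the increment of $X(t)+t$ over the cell, and $\zeta=\sqrt\ell\,(D_\ell-{\rm id})$ for a uniform Dirichlet process $D_\ell$ with total parameter $\ell$. Likewise $N$ is the number of points in the cell, and $\alpha_N$ is the uniform empirical process for $N$ points. The shapes $\zeta$ are i.i.d. and independent of the grid values. The shapes $\alpha_N$ are independent given the counts.

**Lemma 4.** *Let $\eta=\ell^{-4}$. There are probability laws such that, for all integers $N\in[\ell/8,\ell]$,*
$$\mathcal L(\zeta)=(1-\eta)\nu+\eta\nu',\qquad\mathcal L(\alpha_N)=(1-\eta)\nu_N+\eta\nu_N' .$$
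*The law $\nu$ does not depend on $N$ and lives on paths of norm at most $\Lambda$. It can be coupled with each $\nu_N$ within uniform distance $C\log\ell/\sqrt\ell$ almost surely.*

**Proof:** Apply (3.1) with $\ell$ and with $N$ in place of $m$. This couples $\zeta$ and $\alpha_N$ within $C\log\ell/\sqrt\ell$, except on an event $E_N$ of probability at most $\ell^{-20}$.

Let $G$ be the set of paths $d$ with $\|d\|\le\Lambda$ and $\Pr(E_N\mid\zeta=d)\le\eta/2$ for every $N$ in the range. Markov's inequality and the tail bound give $\Pr\{\zeta\notin G\}\le\eta/2$.

Take $\nu=\mathcal L(\zeta\mid\zeta\in G)$. To obtain $\nu_N$, draw $d$ from $\nu$ and then draw $\alpha_N$ conditionally on $\zeta=d$ and $E_N^c$. Then $\nu\le\mathcal L(\zeta)/(1-\eta/2)$ and $\nu_N\le\mathcal L(\alpha_N)/(1-\eta/2)^2$. Both denominators are at least $1-\eta$, which gives the decompositions. ∎

*5C. Absorbing rare large moves.* Let $S_k=X(kw)+kw$ for $0\le k\le m/w$, and put $K=4\Lambda\sqrt\ell$.

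**Lemma 5.** *Let $\omega_k$, $0<k<m/w$, be independent Bernoulli variables with means at most $1/\ell$, independent of $S$. There is a function $S'$ of $(S,\omega)$, with the same law as $S$, such that w.o.p.*
$$S_k+K\omega_k\le S_k'+1\qquad(0<k<m/w).$$
*There is another such function with $S_k-K\omega_k\ge S_k'-1$.*

**Proof:** Given the odd coordinates, the interior even ones are independent. For such a coordinate, let $T=S_{k+1}-S_{k-1}$ and $V=S_k-\frac12(S_{k-1}+S_{k+1})$. The conditional density of $V$ is proportional to $(1-4y^2/T^2)^{w-1}$. W.o.p. we have $w\le T\le4w$ and $|V|\le\Lambda\sqrt w$.

For such $T$, the logarithmic derivative of this density is $O(\Lambda/\sqrt w)$ on $|y|\le3\Lambda\sqrt w$. By (5.4), $K\Lambda/\sqrt w\to0$. So the density varies by at most a factor 2 over any subinterval of length $K$. For $|y|\le2\Lambda\sqrt w$ we get, conditionally,
$$\begin{aligned}
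\Pr\{V+K\omega_k>y\}&\le\Pr\{V>y\}+\ell^{-1}\Pr\{y-K<V\le y\}\\
&\le\Pr\{V>y\}+(2K/\ell)\Pr\{y-1<V\le y\}\ \le\ \Pr\{V>y-1\}.
\end{aligned}$$
Let $V'$ be the quantile transform of $V+K\omega_k$ to the conditional law of $V$. The display shows that $V'\ge V+K\omega_k-1$ w.o.p.

Transform all interior even coordinates in this way. The resulting vector has the law of $S$, is independent of the odd $\omega_k$, and has unchanged odd coordinates. Now transform its interior odd coordinates, given the even ones. This proves the first claim. The second follows from the same argument with $-V$ in place of $V$. ∎

*5D. Proof of Theorem 3.* The process $X$ is built from three independent ingredients:

- the coarse vector $S$;
- the proportions $Q$ in which the mass of each coarse cell is divided among its fine cells;
- the shapes $\zeta_i$ in the fine cells.

Draw $Q$, and independently draw i.i.d. shapes $d_i$ from $\nu$. Let $M[S](t)$ be the path $X(t)+t$ built from $S$, $Q$ and the $d_i$. On the $k$th coarse cell,
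$$M[S](t)=\{1-R(t)\}S_{k-1}+R(t)S_k,\tag{5.6}$$
where $R(t)\in[0,1]$ depends only on $Q$ and the $d_i$. We use (5.6) to define $M[S]$ for every real vector $S$. It is nondecreasing in $S$ and commutes with adding constants.

*Marks.* Give each fine cell two Bernoulli$(\ell^{-2})$ variables, all independent. Assign one to each endpoint of the coarse cell containing it. Call the fine cell *marked* if both variables equal 1, which has probability $\eta$. Let $\omega_k$ be the maximum of the variables assigned to coarse node $k$. The $\omega_k$ are independent, with means at most $2(w/\ell)\ell^{-2}\le1/\ell$. If a fine cell is marked, then $\omega_k=1$ at both ends of its coarse cell.

Take two copies $S^X,S^Y$ of the coarse vector, each with its own system of marks independent of it. Apply the first part of Lemma 5 to one and the second part to the other. Glue the two constructions so that their outputs $S'$ agree, and do this independently of $Q$ and the $d_i$. Then w.o.p.
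$$S_k^X+K\omega_k^X\le S_k^Y-K\omega_k^Y+2\qquad(0<k<m/w).\tag{5.7}$$

*Building $X$.* Use $S^X$ and $Q$. Use the shape $d_i$ in each cell unmarked in the first system, and a fresh shape from $\nu'$ in each marked cell. By Lemma 4, $X$ has the correct law.

On unmarked cells $X(t)+t=M[S^X](t)$. On marked cells the difference is at most $K$ w.o.p., by (5.5), since $A\le2\ell$ and both shapes have norm at most $\Lambda$. Hence, w.o.p.,
$$X(t)+t\le M[S^X+K\omega^X](t)\qquad(w\le t\le m-w).\tag{5.8}$$

*Building $Y$.* On the fine grid, $M[S^Y](t)-t$ has the law of $X$. Given these values, draw the grid values of $Y$ by Lemma 3, using fresh randomness. They are independent of the $d_i$ and the second system of marks, taken together.

In a cell with $N$ points which is unmarked in that system, draw a shape from $\nu_N$, coupled to $d_i$ as in Lemma 4. In a marked cell draw from $\nu_N'$. If $N\notin[\ell/8,\ell]$, which w.o.p. never happens, use a fresh copy of $\alpha_N$. Then $Y$ has the correct law.

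In a fine cell write $A=\ell(1+z)$ for the increment of $M[S^Y]$, and write $h^2N=\ell(1+hz')$. W.o.p. (5.2) holds in every cell. The two amplitudes in (5.5) then differ by
$$\sqrt\ell\,\bigl|\sqrt{1+hz'}-1-z\bigr|=O(\Lambda^2/\sqrt\ell).$$
So on unmarked cells,
$$|Y(t)+t-M[S^Y](t)|\le3j_1+C\log\ell+O(\Lambda^3/\sqrt\ell)\le C\log\log m .$$
On marked cells the difference is at most $3j_1+K$ w.o.p. Thus, w.o.p.,
$$M[S^Y-K\omega^Y](t)\le Y(t)+t+C\log\log m\qquad(w\le t\le m-w).\tag{5.9}$$

Combining (5.6)–(5.9) gives (2.3). The cellwise bounds leading to (5.8) and (5.9) were bounds on absolute values. Interchanging the two parts of Lemma 5 therefore gives the reverse coupling. This proves Theorem 3 and completes the proof of Theorem 2. ∎

## 6. Back to the parameters: proof of Theorem 1.

*6A. Upper bounds.* By (2.2) we may write $F=D\circ H$ and $F^{(r)}=E\circ H$, where $E(u)=u+Y_h(mu)/m$. This is a distribution function because $h\ge1$. W.o.p. both $D$ and $E$ are within $\varepsilon/2$ of the identity.

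Suppose also that $X\le Y_h$ on $I_{\varepsilon/2}$. For $p\in[\varepsilon,1-\varepsilon]$, the point $u=D^{-1}(p)$ lies in $[\varepsilon/2,1-\varepsilon/2]$. Hence $E(u)\ge D(u)\ge p$, and so $E^{-1}(p)\le D^{-1}(p)$. Applying $H^{-1}$ and (1.1) gives $\theta(F^{(r)})\le\theta(F)$ for all $\theta\in\Theta_\varepsilon$ simultaneously.

The reverse ordering is treated in the same way. Parts (i) and (iii) of Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$, now give both upper bounds.

*6B. Lower bounds.* Suppose no atom of $H$ exceeds $b/m$. Let $[\,\cdot\,]_\varepsilon$ denote truncation to $[\varepsilon,1-\varepsilon]$. For part (ii), take $f$ and $y$ from (4.7), with $U=X$ and $V=Y_h$. For a distribution function $G$ put
$$\theta(G)=-f(x_G),\qquad x_G(t)=m\bigl[G(H^{-1}(t/m))\bigr]_\varepsilon-t,\quad t\in B_0.$$
The premise of (1.1) implies $[F]_\varepsilon\ge[G]_\varepsilon$ everywhere. So $\theta\in\Theta_\varepsilon$.

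We have $t\le mH(H^{-1}(t/m))\le t+b$. For $G=F$ the truncation is inactive on $B_0$ w.o.p. With the nondecreasing path $M(t)=X(t)+t$, this gives
$$0\le x_F(t)-X(t)\le M(t+b)-M(t).$$
Over a leaf $[t_0,t_1]$, the right side has average at most $b\{M(t_1+b)-M(t_0)\}/(t_1-t_0)$. This is at most $2b$ w.o.p. Hence $0\le f(x_F)-f(X)\le2b$ w.o.p. The same holds for $F^{(r)}$ and $Y_h$, since $Y_h(t)+t$ is nondecreasing too. Therefore
$$\Delta_m(r)\ge\Pr\{f(X)>y+2b\}-\Pr\{f(Y_h)>y\}-O(1/m).$$
By Lemma 1, replacing $y+2b$ with $y$ costs $O(m^{-1/2})$. Part (ii) follows from (4.7).

For the lower bound in (iii), take $\theta(G)=-[G(H^{-1}(\frac12))]_\varepsilon$. Its posterior law has no atom except at the truncation points. Its bootstrap law is that of a rescaled and truncated binomial variable, with an interior atom of size at least $c/\sqrt m$. The two distribution functions differ somewhere by at least half this amount. ∎

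## 7. Supplementing remarks.

*7A. The restrictions on the parameter.* Neither can be dropped. Take $a=0$ and distinct data. The left endpoint of the support is monotone but not trimmed. It equals the smallest observation under the posterior, while the BB omits that observation with probability tending to $1/e$. Without monotonicity, consider the indicator that $nF(x_0)$ is an integer, with $x_0$ a sample median. It separates the two laws completely.

*7B. Fractional prior sample size.* For noninteger $m$, Hjort gives one extra draw a fractional weight. The result can be coupled within $2/m$ of $F^{(\lfloor m\rfloor)}$ in the supremum norm. Lemma 1 absorbs this bounded shift in the proofs, so Theorem 1(i) and (ii) hold for that version too.

*7C. What is not settled.* For the quarter bootstrap our bounds differ by a factor $\log\log m$. The proof loses this factor in two places: in rounding to the lattice at each refinement in Lemma 3, and in the coupling inside cells in Lemma 4. The constants and powers of $\log m$ were chosen for ease of proof. The results compare rates, and do not establish an advantage at any particular sample size.
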